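# ON THE SUBMODULARITY OF MULTIARMED BANDITS WITH A FINITE HORIZON

Claude

*Autonomous unpublished manuscript*

Under geometric discounting over an infinite horizon, the optimal value of a family of independent Markov bandits is a submodular function of the set of bandits available. This paper determines how nearly this remains true when play ends after $T$ epochs. For nonnegative undiscounted rewards, the value is always within a factor
$$2^{(1+o(1))\sqrt{2\log_2\log_2T}}$$
of a submodular function, and there are families for which this cannot be improved. With a discount factor $\beta$, the same holds with $T$ replaced by $\min\{T,1/(1-\beta)\}$. Over an infinite horizon, the worst-case factor is bounded for summable power-law discounting and unbounded for stretched exponential discounting.

*Key words and phrases.* Multiarmed bandit problem, finite horizon, submodular set functions, stochastic scheduling, discount sequences.

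**1. The finite horizon bandit problem.** A gambler has a set $S=\{1,\ldots,n\}$ of bandits and plays one of them at each epoch. The bandits are independent Markov chains with given initial states, and each moves only when it is played. The $k$th play of bandit $j$ yields a reward $R_j(k)$, which is a bounded nonnegative function of the state in which that play is made. The gambler's $t$th play has weight $\alpha(t)$, where $\alpha(1)\ge\alpha(2)\ge\cdots\ge0$ is summable.

For $I\subseteq S$, let $V(I)$ be the supremum of the expected weighted reward when only the bandits in $I$ may be used, with $V(\emptyset)=0$. We let the gambler randomise and stop early, neither of which changes $V$. The *delay* of a play is the number of earlier plays of other bandits. Thus the $k$th play of a bandit, if made with delay $\delta$, has weight $\alpha(k+\delta)$.

When $\alpha(t)=\beta^{t-1}$ with $0<\beta<1$, the index policy of Gittins and Jones (1974) is optimal. Weber (1992) proved this by giving each bandit a nonincreasing sequence of charges and interleaving the sequences. He deduced that $V$ is submodular:
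$$V(I\cap J)+V(I\cup J)\le V(I)+V(J).$$
So a bandit adds less to a large collection than to a part of it. He also remarked that index policies cease to be optimal when the horizon is finite, that is, when
$$\alpha(t)=\beta^{t-1}1\{t\le T\},\qquad 0<\beta\le1.\tag{1}$$

We ask what becomes of submodularity in that case. One might hope that it survives up to a constant factor. To measure this, define
$$\Delta(V)=\inf\{C\ge1:\ V\le g\le CV\text{ for some submodular }g\}.$$
Let $\Delta(T,\beta)$ be the supremum of $\Delta(V)$ under (1), taken over all finite families of bandits. Write $H=\min\{T,1/(1-\beta)\}$, with $H=T$ when $\beta=1$.

**THEOREM 1.** *There are absolute constants $c_1,c_2>0$ such that, whenever $H\ge4$ and $\kappa=\log_2\log_2H$,*
$$c_1\,\kappa^{-1}\,2^{\sqrt{2\kappa}}\ \le\ \Delta(T,\beta)\ \le\ c_2\,\kappa^{4}\,2^{\sqrt{2\kappa}}.\tag{2}$$

So no constant factor suffices, but there is a bound that depends on neither the number of bandits nor their state spaces. The worst-case factor grows faster than every power of $\log\log H$ and more slowly than every positive power of $\log H$.

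Section 2 proves the lower bound, and Sections 3 and 4 prove the upper bound. Section 5 relates the result to earlier work. Section 6 treats two other kinds of discounting.

**2. The lower bound.** We first describe an obstruction to submodularity and then build bandits that exhibit it.

Fix $D\ge1$. Take a rooted tree of depth $D$ in which each node at depth $d-1$ has $b_d=2^{D+1-d}$ children. It has $M=2^{D(D+1)/2}$ leaves and $N<2M$ nodes. A *type* is a vector $y\in\{0,1\}^D$, and we put
$$m_d(y)=\prod_{e>d}b_e^{\,y_e},\qquad 0\le d\le D.$$
Let $S$ consist of the $n=2^DM$ pairs $(x,y)$, where $x$ is a leaf and $y$ a type. Two kinds of subset of $S$ will matter.

**DEFINITION.** Starting from the root, keep at step $d$ all children of each kept node if $y_d=1$, and exactly one child of each if $y_d=0$. The pairs $(x,y)$ for which $x$ is a kept leaf form a *pattern* of type $y$. A set $J\subseteq S$ is an *$m$-cluster* if there is a node $v$, at some depth $d$, such that every $(x,y)\in J$ has $x$ in the subtree of $v$ and $m_d(y)=m$.

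A pattern of type $y$ has $m_0(y)$ members, of which at most $m_d(y)$ lie in the subtree of any node at depth $d$.

**LEMMA 1.** *Let $g$ be nondecreasing and submodular. If $g(P)\ge|P|$ for every pattern $P$, and $g(J)\le Cm$ for every $m$-cluster $J$, then $C\ge2^{D+1}/(D+2)$.*

**PROOF.** Automorphisms of the tree act on $S$ by moving leaves and fixing types. They preserve the hypotheses, so by averaging we may suppose that $g$ is invariant under them.

Order the children of each node. For a node $v$ at depth $d$ and a binary string $z=(z_{d+1},\ldots,z_D)$, let $X(v,z)$ be the set of pairs $(x,y)$ such that $y$ ends in $z$, and $x$ is reached from $v$ by a path that takes the first child at every step $e$ with $z_e=0$. By invariance, $g(X(v,z))$ depends only on $d$ and $z$. Put
$$m(z)=\prod_{e>d}b_e^{\,z_e},\qquad a_d=\min_z\frac{g(X(v,z))}{m(z)}.$$
At depth $0$ these sets are patterns, and at depth $D$ they are 1-clusters. Hence $a_0\ge1$ and $a_D\le C$.

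Fix $d\ge1$, a string $z$ attaining $a_d$ and a node $u$ at depth $d-1$. Write $m=m(z)$. For each child $w$ of $u$, divide $X(w,z)$ into the part $A_w$ on which $y_d=1$ and the part $B_w$ on which $y_d=0$.

The union $A$ of the $A_w$ is $X(u,1z)$, so $g(A)\ge a_{d-1}b_dm$. For the first child, $B_w=X(u,0z)$, so by invariance $g(B_w)\ge a_{d-1}m$ for every child. The union $B$ of the $B_w$ is an $m$-cluster. Monotonicity and submodularity now give
$$a_{d-1}b_dm\le g(A\cup B)\le g(B)+\sum_w\big[g(A_w\cup B_w)-g(B_w)\big]\le Cm+b_d(a_d-a_{d-1})m.$$
Thus $a_d\ge2a_{d-1}-C/b_d$. Iterating yields $C\ge a_D\ge2^D-CD/2$. □

Each of our bandits will offer one prize, paid so late that the bandit must be started early. A run that ends without the prize may nevertheless last long enough to spoil other bandits.

**LEMMA 2.** *Suppose there are positive integers $t_0<t_1<\cdots<t_N$ and integers $k_1,\ldots,k_N>t_N$ such that, for $1\le v\le N$,*
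$$\alpha(k_v+Mt_{v-1})\ge\tfrac12\alpha(k_v)>0,\qquad \alpha(k_v+t_v)\le\tfrac1n\alpha(k_v).\tag{3}$$
*Then some family of $n$ finite-state bandits has $\Delta(V)\ge2^D/[8D(D+2)]$.*

**PROOF.** Identify the nodes with $1,\ldots,N$ in postorder, so that each subtree occupies an interval ending at its root. Let $v_0,\ldots,v_D=x$ be the path from the root to the leaf $x$.

Bandit $(x,y)$ faces independent tests, numbered $D,D-1,\ldots,1$ in order of occurrence. Test $d$ takes place just after its play number $t_{v_d}$ and is passed with probability $b_d^{-y_d}$. A bandit that fails a test *lapses* and never pays anything. One that passes every test pays $m_0(y)/\alpha(k_x)$ on its $k_x$th play, and nothing on any other. Notice that it passes tests $D,\ldots,d+1$ with probability $1/m_d(y)$.

Let $P$ be a pattern of type $y$. Retain each member independently with probability $1/(2D)$. Play the retained bandits in increasing order of their leaves, each until it lapses or pays. Consider the bandit at leaf $x$, and an earlier one at $x'$ whose deepest common ancestor with $x$ has depth $d$. The nodes on the path to $x'$ at depths greater than $d$ all have numbers less than $x$. So the earlier bandit receives at most $t_{x-1}$ plays, unless it is retained and passes tests $D,\ldots,d+1$. This exception has probability $1/(2Dm_d(y))$, and for each of the $D$ possible values of $d$ there are at most $m_d(y)$ such leaves $x'$.

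With probability at least $1/2$, therefore, the earlier bandits take at most $Mt_{x-1}$ plays altogether. This event is independent of the retention and tests of the bandit at $x$. The first part of (3) gives
$$V(P)\ge|P|/(8D).\tag{4}$$

Now let $J$ be an $m$-cluster at a node $v$ of depth $d$, and consider any policy for $J$. By the second part of (3), a prize paid by $(x,y)$ with delay at least $t_x$ contributes at most $1/n$ in expectation. Since $x\le v$, any other prize from $j=(x,y)$ requires the event $E_j$ that $j$ receives its $t_v$th play, with delay less than $t_v$, before it has lapsed.

The events $E_j$ are disjoint, because the second of two bandits to receive $t_v$ plays does so with delay at least $t_v$. On $E_j$, tests $d,\ldots,1$ are still to come. They are all passed with probability $m/m_0(y)$, and the weighted prize is at most $m_0(y)$. Hence
$$V(J)\le1+m\sum_{j\in J}\Pr(E_j)\le2m.\tag{5}$$

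Finally, suppose $V\le g\le CV$ with $g$ submodular. The function $\tilde g(I)=\min_{J\supseteq I}g(J)$ is nondecreasing and submodular, and $V\le\tilde g\le g$ because $V$ is nondecreasing. By (4) and (5), Lemma 1 applies to $8D\tilde g$ with the constant $16DC$. □

**PROOF OF THE LOWER BOUND IN THEOREM 1.** Let $D=\lfloor\sqrt{2\kappa}\rfloor-2$, and suppose first that $D\ge1$. Since $\log_2(2M)=1+D(D+1)/2\le2^D$,
$$\log_2\log_2\big[(2M)^{2M}\big]\le1+\tfrac12D(D+1)+D\le\tfrac12(D+2)^2\le\kappa.$$
So the numbers $t_v=(2M)^v$ satisfy $2t_N\le H$. Put $k_v=T-t_v+1$. Then $k_v>t_N$ and $\alpha(k_v+t_v)=0$, while
$$\alpha(k_v+Mt_{v-1})/\alpha(k_v)=\beta^{t_v/2}\ge1-(1-\beta)t_v/2\ge\tfrac12.$$
Lemma 2 gives the lower bound with $c_1=1/128$. If $D<1$, this bound is less than 1 and holds trivially. □

**3. A relaxation.** In this section and the next, (1) holds and $H\ge4$. Our first aim is to replace the gambler's problem by one in which the bandits interact through about $\log_2H$ linear constraints.

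Put $h=\lceil H/2\rceil$ and $Z_j(k)=\beta^{k-1}R_j(k)$ for $1\le k\le T$. For $i\ge1$, let $V_i$ be the value function when the $k$th play of bandit $j$ earns $Z_j(k)$ if its delay satisfies $\delta\le T-k$ and $\delta<ih$, and otherwise earns nothing.

**LEMMA 3.** $V_1/2\le V\le26V_1$.

**PROOF.** If $\delta<h$, then $\delta<H/2$ and so $\beta^\delta\ge1/2$. This proves the first inequality.

Given a policy for $V_i$, retain each bandit independently with probability $1/(2i)$. Follow the policy, but simulate the plays of discarded bandits instead of making them. Condition on the resulting run of the original policy, which is independent of the choice of retained bandits. No delay increases, and a delay that was less than $ih$ now has mean less than $h/2$. By Markov's inequality it is less than $h$ with probability at least $1/2$, independently of whether the bandit concerned is retained. Thus $V_i\le4iV_1$.

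Grouping plays by their delays, we obtain
$$V\le\sum_{i:\,(i-1)h<T}\beta^{(i-1)h}\,4i\,V_1.$$
If $H=T$, only $i=1,2$ occur. Otherwise $\beta^h\le e^{-1/2}$, and the sum is at most $4(1-e^{-1/2})^{-2}V_1\le26V_1$. □

Say that a play *counts* if it meets the conditions defining $V_1$. Let $L=\lceil\log_2h\rceil+1$ and $\lambda_s=2^{s-1}$ for $1\le s\le L$. The *level* $\ell(k)$ of a bandit's $k$th play is the least $s$ for which $\min\{T-k,h-1\}<\lambda_s$.

**REMARK 1.** A play that counts has delay less than $\lambda_{\ell(k)}$. Conversely, a play with delay less than $\lambda_{\ell(k)}/2$ counts.

For the upper bound, let $D$ be the least positive integer such that $K=D(D+1)/2$ satisfies $2^K>L$. Since $L\le2\log_2H$, we have $D(D-1)/2\le\kappa+1$, whence
$$D\le\sqrt{2\kappa}+2,\qquad K\le6\kappa.\tag{6}$$

For $1\le c\le L$, let $\eta(c)$ be the largest power of 2 dividing $c$. The *window* of $c$ is $\{c,\ldots,c+\eta(c)-1\}$. There are at most $K$ values of $\eta$, and windows with the same value are disjoint. So each level belongs to at most $K$ windows.

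A *stopping time* for a bandit takes values in $\{0,\ldots,T\}$, is measured in plays of that bandit, and may use randomisation independent of the bandit. In particular, stopping times may be mixed. Define
$$\rho_{jc}(\sigma)=E\left[\sum_{k=1}^{\sigma}Z_j(k)\,1\{\ell(k)\text{ is in the window of }c\}\right].$$
Let $W(I)$ be the supremum of $\sum_{j\in I}\sum_{c=1}^L\rho_{jc}(\sigma_{jc})$ over stopping times satisfying
$$\sum_{j\in I}\sum_{c\le s}E\min\{\sigma_{jc}/\lambda_s,1\}\le1,\qquad s=1,\ldots,L.\tag{7}$$

**LEMMA 4.** $W\le8KV_1$ *and* $V_1\le8KW$.

**PROOF.** Take stopping times satisfying (7), and implement them with independent randomisations. Retain each bandit independently with probability $1/4$. At stage $c=1,\ldots,L$, take the retained bandits in turn and play each until its total number of plays is at least $\sigma_{jc}$. (Any plays beyond the horizon do not count and may be omitted.)

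If $j$ is retained, its first $\sigma_{jc}$ plays have delay at most
$$X=\sum_{j'\ne j\text{ retained}}\ \sum_{c'\le c}\sigma_{j'c'}.$$
This variable is independent of the path, stopping times and retention of $j$. By (7), $E\min\{X/\lambda_c,1\}\le1/4$, so $X<\lambda_c/2$ with probability at least $1/2$. By Remark 1, at least $\rho_{jc}(\sigma_{jc})/8$ is then earned in expectation from the plays appearing in $\rho_{jc}$. Each play appears for at most $K$ values of $c$. This proves the first inequality.

For the second, fix a policy. Let $\tau_{js}$ be the number of plays of $j$ made with delay less than $\lambda_s$, and put $w_{js}=\min\{\tau_{js},\lambda_s\}$. The last play with delay less than $\lambda_s$ is preceded by fewer than $\lambda_s$ plays of other bandits. Therefore
$$\sum_jw_{js}\le2\lambda_s.\tag{8}$$

Fix $j$ and suppress it from the notation. Regard the complete paths of the other bandits as part of the randomisation. Whether and when $j$ receives play $k+1$ is then determined by its first $k$ transitions. Since its successive delays are nondecreasing, $\tau_1\le\cdots\le\tau_L$ are stopping times.

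Call level $s$ *full* if $\tau_s\ge\lambda_s$, and adjoin a level $0$ that is never full. Let $r(c)$ be the least $s\ge c$ such that either $s$ is not full or $s=L$. Call $c$ *fresh* if at least one of the levels $c-\eta(c),\ldots,c-1$ is not full; in particular, $1$ is always fresh. Define
$$\sigma_c=\begin{cases}\tau_{r(c)},&\text{if $c$ is fresh},\\ \lambda_{c-1},&\text{otherwise.}\end{cases}$$
The event $r(c)=s$ is decided by time $\tau_s$, so $\tau_{r(c)}$ is a stopping time. For $c>1$, the event that $c$ is not fresh is decided by time $\lambda_{c-1}$, and on that event $\tau_{r(c)}\ge\tau_{c-1}\ge\lambda_{c-1}$. Hence $\sigma_c$ is also a stopping time.

These stopping times account for all the reward. Suppose play $k$ counts and has level $\ell$, so that $k\le\tau_\ell$. Let $z$ be the greatest level below $\ell$ that is not full, and choose $c\in\{z+1,\ldots,\ell\}$ with $\eta(c)$ greatest. The numbers $c\pm\eta(c)$ are multiples of $2\eta(c)$, so both lie outside this interval. It follows that $c$ is fresh and that $\ell$ is in its window. The levels $c,\ldots,\ell-1$ are full, so $r(c)\ge\ell$ and $\sigma_c\ge k$. Thus $\sum_{j,c}\rho_{jc}(\sigma_{jc})$ is at least the policy's expected earnings.

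It remains to examine (7). Fix $s$ and let $c\le s$. Then $\min\{\sigma_c,\lambda_s\}$ equals $w_{c-1}$ if $c$ is not fresh, and equals $w_{\min\{r(c),s\}}$ if it is. If $c<c'\le s$ are fresh and $\eta(c)=\eta(c')$, then some level in $\{c,\ldots,c'-1\}$ is not full, so $r(c)<c'$. For each value of $\eta$, the indices $\min\{r(c),s\}$ of fresh levels are therefore distinct. Using (8),
$$\sum_j\sum_{c\le s}\min\{\sigma_{jc},\lambda_s\}\le(K+1)\sum_{r\le s}\sum_jw_{jr}\le4(K+1)\lambda_s\le8K\lambda_s.$$
Keeping each $\sigma_{jc}$ with probability $1/(8K)$, and otherwise replacing it by $0$, gives a solution of (7). □

**4. The upper bound.** We shall approximate (7) by constraints that are *laminar*, meaning that any two of the constrained sets are nested or disjoint. For such constraints Weber's interleaving argument applies.

**LEMMA 5.** *For each item $e$ in a finite set, let $f_e$ be bounded, continuous, concave and nondecreasing on $[0,\infty)$, with $f_e(0)=0$. Let $F(J)$ be the supremum of $\sum_{e\in J}f_e(x_e)$ over $x\ge0$, subject to nonnegative upper bounds on the sums of $x_e$ over the sets of a laminar family. Then $F$ is submodular.*

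**PROOF.** For $\gamma>0$, let $\nu_e(\gamma)$ be the length of the interval on which the slope of $f_e$ exceeds $\gamma$. Then
$$f_e(x)=\int_0^\infty\min\{x,\nu_e(\gamma)\}\,d\gamma.$$
An amount $x$ is shared optimally among several such functions by taking their slopes in nonincreasing order. The optimal value has the same representation, with the functions $\nu$ added. Limiting the total amount to $b$ replaces $\nu$ by $\min\{\nu,b\}$.

Working outwards from the smallest constrained sets, we find that $F(J)=\int_0^\infty\nu_J(\gamma)\,d\gamma$, where $\nu_J(\gamma)$ is formed from the numbers $\nu_e(\gamma)1\{e\in J\}$ by repeated addition and truncation. Both operations preserve the class of nondecreasing submodular functions of $J$. □

For a stopping time $\sigma$ used at level $c$, define its *load* by $a(s)=E\min\{\sigma/\lambda_s,1\}$ for $c\le s\le L$, and $a(s)=0$ otherwise. Thus (7) says that the total load at each level is at most 1. Put
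$$A(q)=2^{-q}\sum_{s=c}^{c+2^q-1}a(s),\qquad q=0,\ldots,K.$$
Since the load is nonincreasing from $c$ onwards,
$$\tfrac12A(q-1)\le A(q)\le A(q-1)\quad(q\ge1),\qquad a(s)\le A(q)\quad(s\ge c+2^q-1).\tag{9}$$

We classify stopping times by the shape of $A$. Divide $\{1,\ldots,K\}$ into consecutive segments of lengths $1,2,\ldots,D$. Let $d(q)$ be the length of the segment containing $q$, with $d(0)=0$. A *template* is a function $p$ on $\{0,\ldots,K\}$ such that $p(0)=0$ and, on each segment, the increments $p(q)-p(q-1)$ are all 0 or all 1. Its *$q$-tail* is its restriction to $\{q,\ldots,K\}$.

**REMARK 2.** There are $2^D$ templates. A $q$-tail is determined by $p(q)$ and the subsequent increments, so there are at most $(K+1)2^{D-d(q)+1}$ different $q$-tails.

**LEMMA 6.** *If $u$ is a function on $\{0,\ldots,K\}$ with $u(0)=0$ and increments in $[0,1]$, then some template satisfies $p(q)\le u(q)\le p(q)+d(q)$ for all $q$.*

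**PROOF.** Suppose $p$ has been chosen up to the end of segment $d-1$, where $u-p\in[0,d-1]$. Keep $p$ constant through segment $d$ if this leaves $u-p\le d$ at its end. Otherwise use unit increments, which makes $u-p$ nonincreasing and leaves it positive at the end. In either case $u-p$ stays in $[0,d]$. □

The segment lengths are chosen to balance two losses. At scale $q$ a template can misrepresent $A(q)$ by a factor $2^{d(q)}$, and the number of tails to be kept apart is roughly $2^{D-d(q)}$. Their product is the same at every scale.

Introduce an item $e=(j,c,p)$ for each bandit $j$, level $c$ and template $p$. Define
$$f_e(x)=\sup\big\{\rho_{jc}(\sigma):\ A(q)\le x\,2^{-p(q)}\text{ for }q=0,\ldots,K\big\}.\tag{10}$$
This function is bounded and nondecreasing, and it is concave because stopping times may be mixed. Moreover, $\rho_{jc}(\sigma)$ is at most a constant times $\Pr(\sigma\ge1)\le\lambda_cA(0)$. So $f_e$ is continuous at $0$ and vanishes there.

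A *$q$-block* is a set of the form $\{i2^q,\ldots,(i+1)2^q-1\}$. For each $q\in\{0,\ldots,K\}$, each $q$-block $B$ and each $q$-tail $\pi$, impose the constraint
$$\sum_{\substack{e=(j,c,p):\ c\in B,\\ p\text{ has }q\text{-tail }\pi}}x_e\ \le\ 2^{\pi(q)+d(q)+1}.\tag{11}$$
For fixed $q$ these sets partition the items, and this partition refines the one for $q+1$. The constraints are therefore laminar. Let $g(I)$ be the optimal value when only items with $j\in I$ may be used. By Lemma 5, $g$ is submodular.

**LEMMA 7.** $W\le g\le QW$, *where* $Q=8K(K+1)2^D$.

**PROOF.** Take a solution of (7). For each $\sigma_{jc}$ that is not almost surely zero, (9) allows us to apply Lemma 6 to $u(q)=\log_2[A_{jc}(0)/A_{jc}(q)]$. With the resulting template $p$, allocate $x_e=A_{jc}(0)$ to $e=(j,c,p)$. Allocate nothing to the remaining items. Then
$$2^{p(q)}A_{jc}(q)\le x_e\le2^{p(q)+d(q)}A_{jc}(q).\tag{12}$$
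The first inequality gives $f_e(x_e)\ge\rho_{jc}(\sigma_{jc})$. As $c$ ranges over a $q$-block $B$, the averages $A_{jc}(q)$ involve fewer than $2^{q+1}$ levels, each with total load at most 1. Hence $\sum_j\sum_{c\in B}A_{jc}(q)\le2$. The second inequality in (12) now gives (11), and so $W\le g$.

Conversely, take $x$ satisfying (11). For each item with $j\in I$, take a stopping time $\sigma_e$ that is admissible in (10) at $x_e$. Summing (11) over tails, after division by $2^{\pi(q)}$, and using Remark 2, we obtain for every $q$-block $B$
$$\sum_{e:\,c\in B}A_e(q)\le(K+1)2^{D-d(q)+1}\,2^{d(q)+1}=4(K+1)2^D.$$
Fix a level $s$. Each $c\le s$ satisfies $2^q\le s-c+1<2^{q+1}$ for exactly one $q\in\{0,\ldots,K-1\}$, and then $a_e(s)\le A_e(q)$ by (9). The values of $c$ corresponding to a given $q$ meet at most two $q$-blocks. So the total load at $s$ is at most $Q$.

For each $(j,c)$, let $\sigma_{jc}$ equal each of the $2^D$ stopping times $\sigma_{(j,c,p)}$ with probability $1/Q$, and equal $0$ with the remaining probability. These stopping times satisfy (7), and their value is $Q^{-1}\sum_e\rho_{jc}(\sigma_e)$. Taking suprema gives $g\le QW$. □

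**PROOF OF THE UPPER BOUND IN THEOREM 1.** Lemmas 3, 4 and 7 give $V\le208Kg$ and $g\le16KQV$. Since $208Kg$ is submodular,
$$\Delta(V)\le3328K^2Q=26624\,K^3(K+1)\,2^D.$$
The result follows from (6). □

**5. Connection to other work.** The starting point is Theorem 4 of Weber (1992), a special case of which is due to Tsitsiklis (1986). Weber's argument shows that interleaving any nonincreasing sequences of nonnegative charges, one for each bandit, produces a submodular total. Theorem 1 therefore limits what that method can achieve over a finite horizon. If the charges do not depend on which bandits are available, no choice of them estimates $V(I)$ for all $I$ within a universal constant.

The closest work on the finite horizon is that of Gupta, Krishnaswamy, Molinaro and Ravi (2011). They showed that relaxations with a single constraint on expected total play can be wrong by an unbounded factor. They then obtained a constant-factor policy from a time-indexed linear program, and Ma (2018) improved the constant to $4/27$. The single-constraint relaxation is submodular by Lemma 5. Their examples thus rule out one submodular approximation, whereas Section 2 rules out all of them.

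The use of a rare, late prize to force an early start comes from Gupta et al. So do the form of the constraints (7) and the rounding in the first half of Lemma 4, which build on Dean, Goemans and Vondrák (2008).

Our examples do not have the martingale rewards that arise in Bayesian experimentation. For martingale rewards and $\beta=1$, Guha and Munagala (2013) show that the single-constraint relaxation is accurate to a constant factor. So $\Delta(V)$ is bounded in that case.

Approximation of one class of set functions by another is discussed by Dobzinski, Feige, Feldman and Paes Leme (2022), who also describe the standard device of averaging over symmetries. Simulating absent bandits shows that $V$ is always fractionally subadditive. For that class, the worst distance from submodularity is $\sqrt n$ up to logarithmic factors; see Goemans, Harvey, Iwata and Mirrokni (2009) and Badanidiyuru et al. (2012). The upper bound in (2), by contrast, does not involve $n$.

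The greedy allocation in Lemma 5 is classical; see Federgruen and Groenevelt (1986). Lemma 6 is a version, with unequal segments, of the broken-line approximation of Lipschitz functions used by Kolmogorov and Tikhomirov (1959).

**6. Other discount sequences.** Stretched exponential weights decay more slowly than geometric weights and more quickly than any power. The distance from submodularity does not respect this ordering.

**THEOREM 2.** (a) *If $\alpha(t)=\exp(-t^\zeta)$ for a fixed $\zeta\in(0,1)$, then $\Delta(V)$ is unbounded over finite families of finite-state bandits.*

(b) *If $\alpha$ is nonincreasing and summable, and $\alpha(2t)\ge\theta\alpha(t)$ for all $t$ and some $\theta\in(0,1]$, then $\Delta(V)\le2\theta^{-4}$ for every family. This applies to $\alpha(t)=t^{-\zeta}$ with $\zeta>1$.*

**PROOF.** (a) Fix $D$, and let $M$, $N$ and $n$ be as in Section 2. Put $G=\lceil4M\ln n\rceil$. For a positive integer $\Lambda$, let
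$$t_v=\Lambda G^v,\qquad k_v=\big\lceil(2\zeta Mt_{v-1})^{1/(1-\zeta)}\big\rceil.$$
As $\Lambda\to\infty$, we have $k_v/t_N\to\infty$, and
$$\frac{\alpha(k_v+Mt_{v-1})}{\alpha(k_v)}\to e^{-1/2}>\frac12,\qquad\frac{\alpha(k_v+t_v)}{\alpha(k_v)}\to e^{-G/(2M)}<\frac1n.$$
So Lemma 2 applies for every $D$.

(b) Let $U_t(I)$ be the supremum of $\sum_{j\in I}E\sum_{k\le\sigma_j}R_j(k)$ over stopping times $\sigma_j\le t$ with $\sum_jE\sigma_j\le t$. It is nondecreasing in $t$, with $U_0=0$, and it is submodular in $I$ by Lemma 5. No policy obtains expected undiscounted reward greater than $U_t$ from its first $t$ plays. Hence
$$V\le g:=\sum_{t\ge1}[\alpha(t)-\alpha(t+1)]U_t=\sum_{t\ge1}\alpha(t)(U_t-U_{t-1}),$$
and $g$ is finite and submodular.

Fix $I$ and $\varepsilon\in(0,1)$. At stage $i=0,1,\ldots$, take independently randomised stopping times that attain at least $(1-\varepsilon)U_{2^i}$. Advance each bandit in turn until it has had at least $\sigma_j$ plays, but end the stage if it reaches $3\cdot2^i$ plays. Bandit $j$ reaches its target whenever $\sum_{j'\ne j}\sigma_{j'}\le2^{i+1}$. This event has probability at least $1/2$ and is independent of the path of $j$ and of $\sigma_j$.

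Fewer than $6\cdot2^i$ plays are made up to the end of stage $i$. Taking $2^{i-1}<t\le2^i$, we see that the first $16t$ plays yield expected undiscounted reward at least $(1-\varepsilon)U_t/2$. Letting $\varepsilon\to0$,
$$V\ge\tfrac12\sum_{t\ge1}[\alpha(16t)-\alpha(16t+16)]U_t=\tfrac12\sum_{t\ge1}\alpha(16t)(U_t-U_{t-1})\ge\tfrac12\theta^4g.\qquad\square$$

**7. Conclusion.** The worst-case distance of a finite horizon bandit value from submodularity satisfies
$$\log_2\Delta(T,\beta)=\sqrt{2\kappa}+O(\log\kappa)\qquad\text{as }H\to\infty.$$
The growth is extremely slow, and the lower bound is of structural rather than numerical interest. For fixed $\beta<1$, that bound does not decay as $T\to\infty$. This is consistent with Weber's theorem, because the families in Section 2 change with $T$.

Two questions remain. The first is the correct power of $\kappa$ in (2). The second is the worst distance in terms of $n$ when the horizon is unrestricted. The construction in Section 2 gives a lower bound of order $2^{\sqrt{2\log_2n}}/\log n$, and we have not proved a matching upper bound.
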